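\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cs}{\operatorname{cs}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\td}{\tilde d}

\begin{document}
\title{BALLOT: Deterministic Detection with an Optimal Number of Stored Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies unsupervised detection on a stream in $\R^n$ of which a constant fraction may be faulty. The faults have arbitrary size and arrive in arbitrary order. Pelckmans' FADO algorithm was proposed for adversarial streams. It is deterministic and its memory does not grow with time, but a burst of faults moves it arbitrarily far. We ask whether an algorithm with these two properties can remember where the bulk of the data lies.

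It can. A deterministic one-pass algorithm, named BALLOT, estimates the fraction of the stream in \emph{every} union of $K$ balls of a given radius, up to an additive error $\eta$ and a relative margin $\mu$, from $O(K/(\eta\mu^2))$ stored vectors. A variant estimates the Gaussian kernel density at \emph{every} point, up to $\eta$, from $O(1/\eta)$ vectors and $\poly(1/\eta)$ scalars. For the latter task, the known dimension-free bounds were $O(\eta^{-2}\log^3t)$ vectors for deterministic streaming and $O(\eta^{-2})$ offline. The numbers of vectors and scalars are independent of the dimension, of the length $t$ of the stream and of the size of the data. Both vector counts are proved to be optimal.
\end{abstract}

\section{Introduction}

Pelckmans \cite{fado} argued for a theory of detection that makes no stochastic assumptions, allows no probability of failure, works in very high dimension, and can be run indefinitely. We keep his nomenclature. \emph{Transactions} $y_1,y_2,\dots\in\R^n$ arrive one at a time, without labels. The \emph{normal} ones lie within distance $\epsilon$ of an unknown centre, or of one of several centres. The \emph{faulty} ones are chosen by an adversary, who is restricted only in their number. His guiding question was when detection is possible under so weak an assumption.

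FADO answers part of it. It stores one centre, and its $m$th alarm moves that centre by $m^{-1/2-\tau}$ towards the offending transaction, where $0<\tau<1/2$. Its guarantee assumes a bound on the total squared size of the faults. A bound on their fraction is not enough: $\alpha t$ copies of a remote point move the centre by about $(\alpha t)^{1/2-\tau}$. Such poisoning of centroid detectors is analysed in \cite{kloft}.

To resist it, a detector has to remember how much of the past supports each candidate region. For a finite set $W\subset\R^n$, let $N_t(W,\rho)$ be the number of $s\le t$ with $\operatorname{dist}(y_s,W)\le\rho$. We ask for an estimate with
\begin{equation}\label{eq.ball}
N_t(W,\epsilon)-\eta t\;\le\;\hat N_t(W)\;\le\;N_t(W,(1+\mu)\epsilon)+\eta t
\quad\text{whenever } |W|\le K .
\end{equation}
For detectors based on a kernel density estimate, the corresponding demand is
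\begin{equation}\label{eq.kde}
\Big|\hat F_t(w)-\sum_{s\le t}e^{-\|y_s-w\|^2}\Big|\le\eta t\quad\text{for all }w\in\R^n .
\end{equation}
Both should hold at all times and on all streams.

Earlier approaches fall into three classes. The first treats transactions as symbols. The majority vote of Boyer and Moore \cite{boyer} and the summary of Misra and Gries \cite{mg} are deterministic and use a fixed number of counters, but they cover only $\epsilon=0$. The version for continuous data in \cite{alet} is randomised.

The second class stores a weighted subset of the stream, called a coreset. Deterministic range counting \cite{bagchi} gives (\ref{eq.ball}) without a margin, from a number of points that grows with $n$ and with $\log t$. Karnin and Liberty \cite{kl19} obtain (\ref{eq.kde}) deterministically from $O(\eta^{-2}\log^3(\eta^2t))$ points. In high dimension, a coreset for (\ref{eq.kde}) needs order $\eta^{-2}$ points even offline \cite{pt}.

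The third class solves a covering problem. The streaming $K$-centre algorithm of \cite{mk} uses memory proportional to the number of outliers, and the deterministic algorithms of \cite{narayanan} revisit the data. If every point must be covered, the best radius attainable in one pass with small memory is $2/\sqrt e$ times the optimum \cite{ghm}. Some slack in the counts is therefore needed for small $\mu$.

This paper proves the following.
\begin{itemize}
\item One vector and one scalar locate a normal majority, whatever the faults are (Theorem \ref{t.one}).
\item Guarantee (\ref{eq.ball}) is attained with $O(K/(\eta\mu^2))$ vectors (Theorem \ref{t.ball}). This gives a detector with no false alarms and optimal power under a majority assumption (Corollary \ref{c.det}).
\item Guarantee (\ref{eq.kde}) is attained with $O(1/\eta)$ vectors (Theorem \ref{t.kde}).
\item Neither count can be improved, even offline (Theorem \ref{t.low}).
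\end{itemize}

Memory is counted in vectors of $\R^n$ and in further scalars. Arithmetic is exact, including elementary functions and eigendecompositions. The stored vectors are linear combinations of transactions. Some auxiliary constants are shown to exist by a probabilistic argument. They depend on $K,\eta,\mu$ only, are fixed in advance, and work for every stream. All $O(\cdot)$ hide universal constants.

Section 2 develops the algorithm and the detector. Section 3 treats the Gaussian kernel, Section 4 proves the lower bounds, and Section 5 concludes.

\section{BALLOT: Voting for Balls}

The difficulty is drift. Nearby transactions have to be merged, each merge displaces them a little, and an unbounded stream causes unboundedly many merges. The analysis takes three steps.
\begin{enumerate}
\item We give a merge that satisfies an exact inequality, so that errors do not accumulate.
\item We apply it on a sequence of scales to grow a subspace of bounded dimension. This subspace comes close to any centre before many transactions have arrived near it.
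\item We do the counting inside that subspace.
\end{enumerate}

\subsection{Majority case, one vector}

Write $\cs(\rho)=\cos(\min\{\rho,\pi\})$. An \emph{entry} is a pair $(a,x)$ of a weight $a\ge0$ and a point $x\in\R^n$. The \emph{merge at scale $R$} of $(a,x)$ and $(b,x')$ is the entry $(c,x'')$ given by
\[
\theta=\min\{\|x-x'\|/R,\ \pi\},\qquad
ce^{\mathrm i\varphi}=a+be^{\mathrm i\theta},\qquad
x''=x+\frac{\varphi}{\theta}(x'-x),
\]
with $0\le\varphi\le\theta$. Take $x''=x$ if $c=0$ or $\theta=0$. Note that $c\le a+b$. The cases $\theta=0$ and $\theta=\pi$ are the two moves of the Boyer--Moore vote.

\begin{Lemma}\label{l.cos}
For every $w\in\R^n$,
\[
a\cs(\|x-w\|/R)+b\cs(\|x'-w\|/R)\le c\cs(\|x''-w\|/R).
\]
\end{Lemma}
\begin{proof}
Take $R=1$. The cases $\theta=0$ and $a=b=0$ are trivial. If $\theta=\pi$, we may assume $a\ge b$, so that $(c,x'')=(a-b,x)$. The claim then reads $b\,[\cs(\|x-w\|)+\cs(\|x'-w\|)]\le0$. It holds because the two distances sum to at least $\pi$.

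Let $0<\theta<\pi$. Parametrise the segment from $x$ to $x'$ by arc length $s$. Let $\rho(s)$ be the distance to $w$, and put $f=\cs(\rho)$. By continuity, and adding a dimension if necessary, assume that $w$ is not on the line through $x$ and $x'$. Then $\rho''=(1-\rho'^2)/\rho$, and $f$ is $C^1$ and piecewise $C^2$. Where $\rho>\pi$ one has $f''+f=-1$. Where $\rho<\pi$,
\[
f''+f=(1-\rho'^2)\Big(\cos\rho-\frac{\sin\rho}{\rho}\Big)\le0 .
\]
Integrating by parts against the non-negative function $\sin(\min\{s,\varphi\})\sin(\theta-\max\{s,\varphi\})$ gives
\[
f(0)\sin(\theta-\varphi)+f(\theta)\sin\varphi\le f(\varphi)\sin\theta .
\]
Multiply by $c/\sin\theta$, and use $c\sin(\theta-\varphi)=a\sin\theta$ and $c\sin\varphi=b\sin\theta$.
\end{proof}

This inequality is a form of Berestovskii's theorem on the curvature of metric cones \cite[II.3.14]{bh}, and $1-\cs$ is the robust loss of Andrews \cite{andrews}. Here it serves as the invariant of a streaming algorithm.

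\begin{Theorem}\label{t.one}
Let $0\le\alpha<1/2$ and $R=\epsilon/\sqrt{1-2\alpha}$. Start from $(a_0,w_0)=(0,0)$, and let $(a_t,w_t)$ be the merge at scale $R$ of $(a_{t-1},w_{t-1})$ and $(1,y_t)$. If $t\ge1$ and at most $\alpha t$ of $y_1,\dots,y_t$ are farther than $\epsilon$ from a point $\bar w$, then
\[
\|w_t-\bar w\|<\frac{\pi\epsilon}{2\sqrt{1-2\alpha}} .
\]
\end{Theorem}
\begin{proof}
By Lemma \ref{l.cos} and induction,
\[
a_t\cs(\|w_t-\bar w\|/R)\ge\sum_{s\le t}\cs(\|y_s-\bar w\|/R)
\ge t\Big(1-2\alpha-\frac{\epsilon^2}{2R^2}\Big)>0 . \qedhere
\]
\end{proof}

\subsection{Agnostic case}

From here on, nothing is assumed about the stream. The algorithm keeps a growing subspace $V$, stored as an orthonormal basis that is only ever extended. To \emph{adjoin} a vector $x$ is to replace $V$ by $V+\R x$.

A \emph{finder} with parameters $(k,\Delta)$ keeps a positive semidefinite matrix $C$ of rank below $k$, in factored form. Initially $C=0$. It processes an entry $(a,x)$ as follows.
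\begin{enumerate}
\item Let $r$ be the component of $x$ orthogonal to $V$. Put $v=r/\|r\|$, or $v=0$ if $r=0$, and add $avv^T$ to $C$.
\item If $C$ has rank $k$, subtract its smallest positive eigenvalue from all its positive eigenvalues.
\item In an orthonormal eigendecomposition of $C$, delete each term $\lambda uu^T$ with $\lambda\ge\Delta$, and adjoin $u$ to $V$.
\end{enumerate}
This is the online PCA of \cite{kl15} with the Frequent Directions sketch \cite{liberty}. As in FADO, the updates are normalised to unit length.

For the analysis, fix $w\in\R^n$ and let $z$ be its component orthogonal to the current $V$. The norm $\|z\|$ never increases.

\begin{Lemma}\label{l.find}
Suppose that the entries given to a finder have weight at most $2\Delta$ each and at most $k\Delta$ in total. Other procedures may enlarge $V$ between entries. Then the finder adjoins at most $k$ vectors, and for every $\rho>0$,
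\[
\sum_{\text{entries received while }\|z\|\le\rho}a\ip{v}{z}^2\le4\Delta\rho^2 ,
\]
where $z$ is taken at the moment of receipt.
\end{Lemma}
\begin{proof}
Write $\sum avv^T=C+S+H$, where $S$ and $H$ collect what steps 2 and 3 remove. Each adjoined vector removes trace at least $\Delta$, which gives the first claim. A subtraction of $\delta$ in step 2 removes a matrix of norm $\delta$ and trace $k\delta$. Hence $\|S\|\le\Delta$.

A vector $u$ adjoined in step 3 is orthogonal to the remaining range of $C$, and to all later $v$. So these vectors are orthogonal to each other and to the range of the final $C$. No eigenvalue ever exceeds $3\Delta$. Thus $\|C+H\|\le3\Delta$ and $\|\sum avv^T\|\le4\Delta$.

Let $z^*$ be the value of $z$ at the first entry of the displayed sum. At every entry of that sum, $z-z^*\in V$ and so $\ip vz=\ip v{z^*}$. Since $\|z^*\|\le\rho$, the bound follows.
\end{proof}

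Fix an integer $\ell\ge2$ and a horizon $T\ge\ell$. The horizon is removed in Lemma \ref{l.hor}. Let $J$ be the least integer with $(3/2)^J\ge\ell$, and put
\[
R_j=10^j,\qquad k_j=\lceil(5/6)^j\ell\rceil,\qquad\Delta_j=(4/5)^j\,T/\ell .
\]
Each \emph{level} $0\le j<J$ has a list $L_j$ of entries and a finder with parameters $(k_j,\Delta_j)$. All levels share $V$.

\begin{algorithm}[ht]
\caption{BALLOT$(\ell,T)$}\label{alg}
\begin{algorithmic}
\STATE Initialise $V=\{0\}$ and empty lists.
\FOR{$t=1,\dots,T$}
\STATE (1) Receive $y_t$. Let $P_t$ be the projector onto $V$, and $r_t=y_t-P_ty_t$.
\STATE (2) Emit the \emph{code} $(P_ty_t,\|r_t\|)$.
\STATE (3) Insert $(1,y_t)$ at level $0$.
\ENDFOR
\STATE \textbf{To insert an entry at level $j$:} if $j=J$, discard it. Otherwise append it to $L_j$ and give it to the finder of level $j$. Then apply the first applicable rule below, repeatedly, until none applies.
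\STATE (A) If an entry of $L_j$ has weight at least $\Delta_j$, adjoin its point to $V$ and delete the entry.
\STATE (B) If two entries $(a,x),(b,x')$ of $L_j$ have $\|x-x'\|<2\pi R_j$, replace them by their merge $(c,x'')$ at scale $R_j$, and insert $(\frac23(a+b-c),x)$ at level $j+1$.
\STATE (C) If $L_j$ has $k_j$ entries, subtract the least weight from all weights and delete the entries of weight zero.
\end{algorithmic}
\end{algorithm}

The idea is that the weight lost in a merge is passed to a coarser scale, where less of it is needed. The total weight then decays geometrically with the level, and so does the memory. All bounds below hold also for runs shorter than $T$.

\begin{Lemma}\label{l.book}
The total weight inserted at level $j$ is at most $(2/3)^jT$. Every finder satisfies the assumptions of Lemma \ref{l.find}. The amounts subtracted by rule (C) at level $j$, counted once per application, sum to at most $\Delta_j$. Moreover $\dim V\le14\ell$, and $O(\ell)$ vectors are stored in all.
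\end{Lemma}
\begin{proof}
No rule increases the total weight of a list, and (B) passes on two thirds of the weight that it removes. This gives the first claim. Note that $(2/3)^jT\le k_j\Delta_j$.

Entries inserted at level $0$ have weight $1\le\Delta_0$. Since (A) has priority, both entries in (B) have weight below $\Delta_j$. The entry passed on therefore has weight at most $\frac43\Delta_j\le2\Delta_{j+1}$.

A subtraction of $\delta$ in (C) removes weight $k_j\delta$, which gives the third claim. Rule (A) and the finder each adjoin at most $k_j$ vectors at level $j$. Every rule shortens the list, so insertion terminates and $|L_j|\le k_j$. Finally, $\sum_{j<J}k_j\le6\ell+J\le7\ell$.
\end{proof}

The next lemma is the main step. Put $z_t=w-P_tw$ and $d_t=\|y_t-w\|$.

\begin{Lemma}[Localisation]\label{l.loc}
For every $w$, at most $3600\,T/\ell$ indices $t$ have both $d_t\le1$ and $\|z_t\|>2\pi$. This remains true if other procedures enlarge $V$ between transactions.
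\end{Lemma}
\begin{proof}
Put $\psi_j(x)=\frac12\big(1+\cs(\|x-w\|/R_j)\big)\in[0,1]$. It vanishes unless $\|x-w\|<\pi R_j$. Every application of (B) satisfies
\begin{equation}\label{eq.pass}
a\psi_j(x)+b\psi_j(x')\le c\psi_j(x'')+\tfrac23(a+b-c)\,\psi_{j+1}(x).
\end{equation}
Indeed, by Lemma \ref{l.cos} the left side is at most $c\psi_j(x'')+\frac12(a+b-c)$. If the left side is positive, then $\|x-w\|<3\pi R_j$, and so $\psi_{j+1}(x)\ge\frac12(1+\cos\frac{3\pi}{10})>\frac34$.

Let $I_j$ be the running sum of $a\psi_j(x)$ over the entries inserted at level $j\le J$. For $j<J$, let $\Psi_j$ be the same sum over the current list $L_j$. At every moment, $L_j$ consists of entries of weight below $\Delta_j$ that are pairwise at least $2\pi R_j$ apart, and of at most one further entry. That entry has just been inserted or formed by a merge, and has weight at most $2\Delta_j$. Hence $\Psi_j\le3\Delta_j$.

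Let $\tau_j$ be the moment just before the enlargement of $V$ that first makes $\|z\|\le2\pi R_j$. Take the start of the run if this holds initially, and the end if it never holds. Then $\tau_{j+1}\le\tau_j$.

Consider level $j<J$ up to $\tau_{j+1}$. A point adjoined by (A) in this period is farther than $2\pi R_{j+1}$ from $w$, so its deletion does not change $\Psi_j$. By (\ref{eq.pass}), rule (B) lowers $\Psi_j$ by no more than it raises $I_{j+1}$. When (C) applies, at most one entry has $\psi_j>0$. So all applications of (C) together lower $\Psi_j$ by at most $\Delta_j$. Therefore
\begin{equation}\label{eq.early}
I_j(\tau_{j+1})\le I_{j+1}(\tau_{j+1})+4\Delta_j .
\end{equation}

Next consider an entry $(a,x)$ with $\psi_j(x)>0$ that is inserted at level $j$ between $\tau_{j+1}$ and $\tau_j$. At that moment $2\pi R_j<\|z\|\le20\pi R_j$. The residual $r$ computed by the finder satisfies $\|r-z\|\le\|x-w\|<\|z\|/2$. Hence
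\[
\ip vz^2\ge\tfrac34\|z\|^2\ge\tfrac34(2\pi R_j)^2 .
\]
By Lemma \ref{l.find} with $\rho=20\pi R_j$, such entries have total weight at most $534\Delta_j$. Together with (\ref{eq.early}),
\[
I_j(\tau_j)\le I_{j+1}(\tau_{j+1})+538\Delta_j .
\]
Now $\sum_j\Delta_j\le5T/\ell$ and $I_J\le(2/3)^JT\le T/\ell$. Thus $I_0(\tau_0)\le2691\,T/\ell$. Every index in the statement contributes at least $\frac12(1+\cos1)>\frac34$ to $I_0(\tau_0)$.
\end{proof}

The code of $y_t$ determines a surrogate distance $\td_t$ to $w$, given by
\[
\td_t^{\,2}=\|P_ty_t-w\|^2+\|r_t\|^2=\|P_t(y_t-w)\|^2+\|r_t\|^2+\|z_t\|^2 .
\]
Keeping the length of the residual as an extra coordinate is a device from offline coresets \cite{sw}. Let $v_t=r_t/\|r_t\|$, or $v_t=0$ if $r_t=0$. Then
\begin{equation}\label{eq.sur}
\td_t^{\,2}-d_t^2=2\ip{r_t}{z_t},\qquad
\td_t\ge\max\{\|r_t\|,\|z_t\|\},\qquad
|\td_t-d_t|\le2|\ip{v_t}{z_t}| .
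\end{equation}
The third relation follows from the first two.

\begin{Theorem}\label{t.emb}
For every stream and every $w\in\R^n$, the codes emitted by BALLOT$(\ell,T)$ satisfy
\[
\sum_{t}\big(\min\{d_t,1\}-\min\{\td_t,1\}\big)^2\le5000\,T/\ell .
\]
\end{Theorem}
\begin{proof}
By (\ref{eq.sur}) and Lemma \ref{l.find} at level $0$, the indices with $\|z_t\|\le2\pi$ contribute at most $64\pi^2T/\ell$. For the other indices $\td_t>1$. Each of them contributes at most $1$, and contributes nothing unless $d_t\le1$. Apply Lemma \ref{l.loc}.
\end{proof}

This is an online and deterministic reduction of the dimension. Use coordinates in the basis of $V$, padded with zeros to length $14\ell$. Let $P$ be the projector onto $V$ at the time of a query, and put
\[
u_t=(P_ty_t,\ \|r_t\|,\ 0),\qquad u(w)=(Pw,\ 0,\ \|w-Pw\|)\qquad\text{in }\R^{14\ell+2}.
\]
Then $\td_t=\|u_t-u(w)\|$.

\subsection{Counting in unions of balls}

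Let $K\ge1$, $0<\eta\le1/2$ and $0<\mu\le1$. Recall the Misra--Gries summary with $b$ counters \cite{mg}. An arriving symbol increments its own counter or takes a free one. If neither is possible, the symbol is dropped and all counters are decremented. After $t$ arrivals, each frequency is underestimated by at most $t/(b+1)$.

\begin{Lemma}\label{l.low}
For streams in $\R^D$, guarantee (\ref{eq.ball}) is attained deterministically with $\poly(D)\,(K/\eta)^{O(\mu^{-2}\log(2/\mu))}$ scalars.
\end{Lemma}
\begin{proof}
Scale to $\epsilon=1$ and put $\gamma=\mu/8$. Call a matrix $G$ \emph{faithful} to $u$ if $\big|\|Gu\|-\|u\|\big|\le\gamma\|u\|$. A normalised Gaussian matrix with $q=O(\mu^{-2}\log(K/\eta))$ rows is faithful to a given $u$ except with probability $\eta/(4K)$, by the Johnson--Lindenstrauss lemma \cite{jl}. For each $u$, the exceptional event is a union of two half-spaces in the variable $G^TG$. These events have VC dimension $O(D^2)$. By uniform convergence \cite{vc}, there is a family of $\poly(DK/\eta)$ matrices of which, for every $u$, all but a fraction $\eta/(2K)$ are faithful to $u$. Fix such a family.

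A ball of radius $2$ contains at most $B=(13/\gamma)^q$ points of the grid $(\gamma/\sqrt q)\mathbb Z^q$, by comparison of volumes. For each $G$ in the family, round $Gy_s$ to this grid, which moves it by at most $\gamma/2$. Feed the result to a Misra--Gries summary with $\lceil2KB/\eta\rceil$ counters. To answer a query, add the counters of the grid points within $1+2\gamma$ of $GW$, and average over $G$.

Fix $s$. All but a fraction $\eta/2$ of the matrices are faithful to $y_s-w$ for every $w\in W$. For those matrices, the grid point of $y_s$ is included if $\operatorname{dist}(y_s,W)\le1$. It is included only if $\operatorname{dist}(y_s,W)\le(1+\frac52\gamma)/(1-\gamma)\le1+\mu$. Exact frequencies would therefore give (\ref{eq.ball}) with $\eta/2$. At most $KB$ grid points are included, so the summaries lose at most a further $\eta t/2$.
\end{proof}

\begin{Lemma}\label{l.hor}
Suppose that for all $T$ and $\eta\le1/2$, some algorithm attains (\ref{eq.ball}) at all times $t\le T$, with $\eta T$ in place of $\eta t$. Suppose it stores at most $A/\eta$ vectors and $s(\eta)$ scalars, where $s$ is non-increasing. Then (\ref{eq.ball}) is attained at all times with $O(A/\eta)$ vectors and $O(s(\eta/8)\log^2(1/\eta))$ scalars. The same holds for (\ref{eq.kde}).
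\end{Lemma}
\begin{proof}
Let epoch $i\ge0$ consist of the times $2^i\le t<2^{i+1}$, and put $\eta_j=2^{j/2}\eta/8$. On the transactions of epoch $i$, run one copy with horizon $2^i$ and accuracy $\eta_j$ for each $j\ge0$ with $\eta_j\le1/2$. Delete copy $j$ at the end of epoch $i+j$.

During epoch $i$, add up the answers of copy $j$ of epoch $i-j$, over $0\le j\le i$. Use the answer $0$ if $\eta_j>1/2$. The total error is at most $\sum_j2\eta_j2^{i-j}\le\eta2^i\le\eta t$. At most $j+1$ copies of accuracy $\eta_j$ exist at any time, and $\sum_j(j+1)2^{-j/2}<\infty$.
\end{proof}

\begin{Theorem}\label{t.ball}
A deterministic one-pass algorithm attains (\ref{eq.ball}) at all times, on every stream in $\R^n$. It stores $O(K/(\eta\mu^2))$ vectors and $(K/\eta)^{O(\mu^{-2}\log(2/\mu))}$ scalars.
\end{Theorem}
\begin{proof}
By Lemma \ref{l.hor}, we may fix a horizon $T$. Scale to $\epsilon=1/2$, and put $\ell=\lceil10^6K/(\eta\mu^2)\rceil$. If $T<\ell$, store the stream. Otherwise run BALLOT$(\ell,T)$ and feed the $u_t$ to the algorithm of Lemma \ref{l.low}, with radius $\epsilon'=(1+\mu/4)/2$, margin $\mu/4$ and accuracy $\eta/2$. Answer a query $W$ by querying $\{u(w):w\in W\}$.

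By Theorem \ref{t.emb}, all but $\eta T/2$ indices satisfy $|\min\{d_t,1\}-\min\{\td_t,1\}|<\mu/8$ for every $w\in W$. For these indices,
\[
d_t\le\epsilon\ \Longrightarrow\ \td_t\le\epsilon',
\qquad
\td_t\le(1+\mu/4)\epsilon'\ \Longrightarrow\ d_t\le(1+\mu)\epsilon ,
\]
because $(1+\mu/4)\epsilon'+\mu/8\le(1+\mu)/2\le1$. The two errors sum to at most $\eta T$.
\end{proof}

\subsection{Power of the detector}

Theorem \ref{t.ball} allows the neighbour-counting rule of \cite{knorr} to be run on the entire past with bounded memory.

\begin{Corollary}\label{c.det}
Let $0\le\alpha<\beta\le1$. There is a deterministic detector with the following property, which stores $O(1/((\beta-\alpha)\mu^2))$ vectors and a number of scalars depending only on $\beta-\alpha$ and $\mu$. Suppose that at a time $t\ge1$, each ball of radius $\epsilon$ around a set $\bar W$ of centres contains at least $\beta t$ of $y_1,\dots,y_t$, and that at most $\alpha t$ of them lie outside all these balls. Then $y_{t+1}$ is accepted if $\operatorname{dist}(y_{t+1},\bar W)\le\epsilon$, and it is flagged if $\operatorname{dist}(y_{t+1},\bar W)>(3+\mu)\epsilon$.
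\end{Corollary}
\begin{proof}
Use Theorem \ref{t.ball} with $K=1$, radius $2\epsilon$, margin $\mu/2$ and $\eta=(\beta-\alpha)/3$. Raise an alarm if $\hat N_t(\{y_{t+1}\})<(\beta-\eta)t$. In the first case, the ball of radius $2\epsilon$ around $y_{t+1}$ contains a normal ball. In the second case, the ball of radius $(2+\mu)\epsilon$ meets none, so the estimate is at most $(\alpha+\eta)t$.
\end{proof}

For one centre take $\beta=1-\alpha$. The condition $\alpha<\beta$ then says that normal transactions are in the majority.

The constant $3$ cannot be lowered, with any amount of memory. Let all past transactions equal $0$, and let $u$ be a unit vector. The point $2\epsilon u$ must be accepted, since the centre may be $\epsilon u$. It lies at distance $3\epsilon$ from the equally possible centre $-\epsilon u$.

The theorem also learns several clusters, an extension proposed in \cite{fado}. Take any $W$ that maximises $\hat N_t$. The balls of radius $(1+\mu)\epsilon$ around $W$ miss at most $2\eta t$ more transactions than the best $K$ balls of radius $\epsilon$. We make no claim about the time needed for this maximisation.

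\section{Case study: the Gaussian kernel}

Theorem \ref{t.emb} and the Cauchy--Schwarz inequality give an error of order $T/\sqrt\ell$ for a Lipschitz function of the truncated distance. For the Gaussian kernel, the first-order part of the error can itself be sketched, and this gives order $T/\ell$. Other bandwidths follow by scaling.

\begin{Theorem}\label{t.kde}
A deterministic one-pass algorithm attains (\ref{eq.kde}) at all times, on every stream in $\R^n$. It stores $O(1/\eta)$ vectors and $\poly(1/\eta)$ scalars.
\end{Theorem}

By Lemma \ref{l.hor}, it suffices to fix a horizon $T$ and a power of two $\ell\ge2$, and to attain error $O(T/\ell)$ with $O(\ell)$ vectors and $\poly(\ell)$ scalars. As before we may assume $T\ge\ell$.

\subsection{Case study: Setup}

For $0\le i<\log_2\ell$, run a copy of BALLOT$(2^{-i}\ell,T)$ with all scales $R_j$ multiplied by $2^i$. The copies share one subspace $V$, of dimension at most $D=28\ell$. Copy $0$ treats each transaction first, and $P_t,r_t,v_t,z_t,\td_t$ refer to that copy. Put $\xi_t=\ip{r_t}{w}=\ip{r_t}{z_t}$.

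\begin{Lemma}\label{l.taylor}
For every $w$, $\ \sum_t\big|e^{-d_t^2}-e^{-\td_t^{\,2}}(1+2\xi_t)\big|=O(T/\ell)$.
\end{Lemma}
\begin{proof}
Let $E_t$ be the $t$th term, and put $m_t=\min\{d_t,\td_t\}$. Since $2|\xi_t|\le\td_t^{\,2}$, one always has $E_t=O(e^{-m_t^2/2})$. By (\ref{eq.sur}) and Taylor's theorem, also $E_t\le2\xi_t^2e^{-m_t^2}$. If $|\ip{v_t}{z_t}|\le1$, then (\ref{eq.sur}) gives $\|r_t\|\le m_t+2$. These facts combine to
\begin{equation}\label{eq.E}
E_t=O\big(e^{-m_t^2/2}\min\{1,\ip{v_t}{z_t}^2\}\big).
\end{equation}

Group the indices by the least $i\ge0$ with $m_t\le2^i$. In group $i$, the indices with $\|z_t\|\le2\pi2^i$ satisfy $\sum\ip{v_t}{z_t}^2=O(4^iT/\ell)$, by Lemma \ref{l.find} for copy $0$.

The remaining indices of the group have $\td_t>2^i$, and hence $d_t\le2^i$. Their number is $O(2^iT/\ell)$. This is trivial if $2^i\ge\ell$. Otherwise it is Lemma \ref{l.loc} for copy $i$, with one index added for the round in which $\|z\|$ crosses $2\pi2^i$.

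For $i\ge1$, the exponential in (\ref{eq.E}) is at most $e^{-4^i/8}$ on group $i$. Summing over the groups proves the claim.
\end{proof}

We also need sparse features that are accurate on all of $\R^D$. They combine the two kinds of features of Rahimi and Recht \cite{rr}.

\begin{Lemma}\label{l.feat}
For $0<\gamma<1$, there is a map $\phi$ from $\R^D$ to unit vectors over a countable index set, each with $\poly(D/\gamma)$ non-zero coordinates, such that $|\ip{\phi(p)}{\phi(p')}-e^{-\|p-p'\|^2}|\le\gamma$ for all $p,p'$.
\end{Lemma}
\begin{proof}
Put $L=\lceil4D/\gamma\rceil$ and $\delta=\|p-p'\|$. By \cite[Claim 1]{rr}, there are $q=\poly(D/\gamma)$ frequencies $\omega_h$ such that $q^{-1}\sum_h\cos\ip{\omega_h}{p-p'}$ is within $\gamma/2$ of $e^{-\delta^2}$ whenever $\delta\le L\sqrt D$. This average is the inner product of the unit vectors $\phi'(p)$ and $\phi'(p')$, where $\phi'(p)=q^{-1/2}(\cos\ip{\omega_h}p,\sin\ip{\omega_h}p)_h$.

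Let $\phi''(p)$ have the value $L^{-1/2}$ at the $L$ indices $(h,\lfloor(p-h\mathbf 1)/L\rfloor)$, $1\le h\le L$, and zero elsewhere. Then $\lambda=\ip{\phi''(p)}{\phi''(p')}$ is the fraction of $L$ shifted grids in which $p$ and $p'$ share a cell. Each coordinate separates them in at most $\delta+1$ grids. So $1-\lambda\le D(\delta+1)/L$, and $\lambda=0$ if $\delta>L\sqrt D$. For $\phi=\phi'\otimes\phi''$, the error is at most $\gamma/2+(1-\lambda)e^{-\delta^2}\le\gamma/2+2D/L\le\gamma$.
\end{proof}

\subsection{Case study: Proof of Theorem \ref{t.kde}}

By Lemma \ref{l.taylor}, it remains to estimate $\sum_te^{-\td_t^{\,2}}(1+2\xi_t)$.

\emph{Step 1: features adapted to the growth of $V$.}
Take $\phi$ from Lemma \ref{l.feat} with $\gamma=1/(4(D+1)\ell)$, and apply it to points of $V$ through their coordinates. Let $Q_j$ project onto the first $j$ basis vectors of $V$, for $0\le j\le\dim V$. For $x\in\R^n$, put $\phi_{-1}(x)=0$ and
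\[
\phi_j(x)=e^{-\|x-Q_jx\|^2}\phi(Q_jx),\qquad
\Phi_i(x)=\big(\phi_j(x)-\phi_{j-1}(x)\big)_{j=0}^{i}.
\]
The vector $\Phi_i(x)$ is padded with zeros to $D+1$ blocks. Define
\[
\kappa_j=\exp\big(-\|Q_j(x-x')\|^2-\|x-Q_jx\|^2-\|x'-Q_jx'\|^2\big),\qquad\kappa_{-1}=0 .
\]
If $\phi$ were exact, Pythagoras' theorem would give $\ip{\phi_j(x)}{\phi_{j'}(x')}=\kappa_{\min\{j,j'\}}$. Block $j$ would then contribute $\kappa_j-\kappa_{j-1}$ to $\ip{\Phi_i(x)}{\Phi_i(x')}$, and the sum would telescope. At most $4(D+1)$ inner products are involved, so in fact
\[
\big|\ip{\Phi_i(x)}{\Phi_i(x')}-\kappa_i\big|\le\ell^{-1}e^{-\|x-Q_ix\|^2-\|x'-Q_ix'\|^2}.
\]

Let $i_t$ be the rank of $P_t$, and put $f_t=\Phi_{i_t}(y_t)$. At the time of a query, put $g=\Phi_{\dim V}(w)$. Let $g_t=\Phi_{i_t}(w)$ be its truncation to the blocks $j\le i_t$. Then $\ip{f_t}g=\ip{f_t}{g_t}$, and
\begin{equation}\label{eq.fg}
\big|\ip{f_t}g-e^{-\td_t^{\,2}}\big|\le\ell^{-1}e^{-\|r_t\|^2-\|z_t\|^2},\quad
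\|f_t\|\le2e^{-\|r_t\|^2},\quad\|g_t\|\le2e^{-\|z_t\|^2}.
\end{equation}
Since $|1+2\xi_t|\le e^{\|r_t\|^2+\|z_t\|^2}$, our sum is within $T/\ell$ of
\begin{equation}\label{eq.lin}
\sum_t\ip{f_t}g(1+2\xi_t)=g^T\sum_tf_t+2g^T\Big(\sum_tf_tr_t^T\Big)w .
\end{equation}

\emph{Step 2: finitely many coordinates.}
Each of $f_t$ and $g$ has at most $M=\poly(\ell)$ non-zero coordinates. Put $b=8M^2\ell$. We keep a set of \emph{registered} indices, initially empty. Feed the unregistered indices in the support of $f_t$ to a Misra--Gries summary with $b$ counters. When a counter reaches $\lceil MT/b\rceil$, register its index permanently and free the counter. Then set the coordinates of $f_t$ that are still unregistered to zero.

At most $b$ indices are ever registered. There are at most $MT/b$ rounds of decrements, so each index is set to zero at most $2MT/b$ times. Only the indices in the support of $g$ affect (\ref{eq.lin}). By (\ref{eq.fg}), each such event changes it by at most $4$. The total change is at most $8M^2T/b=T/\ell$. From now on, $f_t\in\R^b$ denotes the modified vector, and $g,g_t$ are restricted to the registered indices. The norm bounds in (\ref{eq.fg}) still hold. Store $\sum_tf_t$ exactly.

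\emph{Step 3: the first-order term.}
Keep two $b\times n$ matrices $H$ and $C$, initially zero. The rows of $H$ lie in $V$, so $H$ takes $bD$ scalars. The matrix $C$ has rank at most $\ell$ and is stored in factored form. In round $t$, first move $CP_t$ from $C$ to $H$, and then add $f_tr_t^T$ to $C$. If $C$ now has rank $\ell$, subtract its smallest positive singular value $\delta_t$ from all its positive singular values, as in \cite{mroueh}. Let $S_t$ be the matrix so removed, with $S_t=0$ and $\delta_t=0$ if the rank is smaller. Then $\sum_tf_tr_t^T=H+C+\sum_tS_t$.

The move does not increase the nuclear norm of $C$. The addition increases it by at most $2\|r_t\|e^{-\|r_t\|^2}\le1$, and the subtraction decreases it by $\ell\delta_t$. Hence $\sum_t\delta_t\le T/\ell$.

Furthermore $\|S_t\|=\delta_t$ and $S_tP_t=0$, and the columns of $S_t$ are supported on the blocks $j\le i_t$. Therefore
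\[
|g^TS_tw|=|g_t^TS_tz_t|\le2\delta_t\|z_t\|e^{-\|z_t\|^2}\le\delta_t .
\]
So the output $\hat F(w)=g^T\big(\sum_tf_t+2(H+C)w\big)$ is within $2T/\ell$ of the modified sum (\ref{eq.lin}). \hfill$\Box$

\section{Lower bounds}

Call a summary an \emph{$s$-vector summary} if it consists of $s$ vectors and arbitrary further data, and if its answer depends on the queried centres only through their inner products with one another (including their norms) and with the $s$ vectors. The summaries above have this form. The second bound below counts bits and makes no structural assumption. It uses a packing of subspaces, as in \cite{woodruff}.

\begin{Theorem}\label{t.low}
Let $\eta\le1/10$. Put $m=\max\{1,\lfloor1/(36\mu^2)\rfloor\}$ and $k=\lfloor Km/(10\eta)\rfloor$, so that $k=\Theta(K/(\eta\mu^2))$. Let $n\ge32k$. If a summary attains (\ref{eq.ball}) on every stream, then, even if it is computed offline,
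\begin{enumerate}
\item[(a)] it has $s>k/8$ if it is an $s$-vector summary, and
\item[(b)] it takes $\Omega(nk)$ bits.
\end{enumerate}
The same holds for (\ref{eq.kde}) with $k=\lfloor1/(10\eta)\rfloor$.
\end{Theorem}
\begin{proof}
Scale so that $(1+\mu)^2\epsilon^2=2-1/\sqrt m$. Then $\epsilon^2\ge2-2/\sqrt m$. This is trivial for $m=1$, and otherwise follows from $6\mu\le1/\sqrt m$. The stream of an orthonormal frame $e_1,\dots,e_k$ consists of the $2k$ points $\pm e_i$.

Choose $K$ disjoint sets of $m$ indices at random. For each set $A$, form the unit vector $w=m^{-1/2}\sum_{i\in A}\sigma_ie_i$ with independent random signs. The resulting set $W$ has $N_{2k}(W,\epsilon)\ge Km$. For any orthogonal projector $Q$, the mean of $\|Qw\|^2$ is $k^{-1}\sum_i\|Qe_i\|^2$. Consequently,
\begin{equation}\label{eq.avg}
\sum_i\|Qe_i\|^2\le k/8\quad\Longrightarrow\quad\sum_{w\in W}\|Qw\|^2\le K/8\ \text{ for some such }W .
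\end{equation}

Conversely, a point $\pm e_i'$ is within $(1+\mu)\epsilon$ of a unit vector $w'$ only if $|\ip{e_i'}{w'}|\ge1/(2\sqrt m)$. So for the stream of any frame $(e_i')$, and any set $W'$ of unit vectors,
\begin{equation}\label{eq.few}
\sum_{w'\in W'}\sum_i\ip{e_i'}{w'}^2\le K/8\quad\Longrightarrow\quad N_{2k}(W',(1+\mu)\epsilon)\le Km/2 .
\end{equation}
Since $Km/2>4\eta k$, no single answer is valid both for a count of at least $Km$ and for a count as in (\ref{eq.few}).

(a) Suppose $s\le k/8$. Let $Q$ project onto the span of the stored vectors, and take $W$ from (\ref{eq.avg}). Let $U$ be a linear isometry from the span of $\{w-Qw:w\in W\}$ into the orthogonal complement of all stored vectors and all $e_i$. The centres $w'=Qw+U(w-Qw)$ receive the same answer as $W$. They satisfy the premise of (\ref{eq.few}) with $e_i'=e_i$, a contradiction.

(b) Call two frames \emph{distant} if $\sum_{i,j}\ip{e_i}{e_j'}^2\le k/8$. Let $Q$ project onto the span of the $e_j'$, and take $W'=W$. Then (\ref{eq.avg}) and (\ref{eq.few}) show that distant frames need different summaries. Now rotate one of two frames by a uniform element of $SO(n)$. The square root of the double sum is $1$-Lipschitz in the rotation, for the Frobenius norm, and has mean at most $k/\sqrt n\le\sqrt{k/32}$. Such a function exceeds its mean by $\lambda$ with probability at most $e^{-\Omega(n\lambda^2)}$ \cite[Theorem 5.17]{meckes}. The frames are thus distant except with probability $e^{-\Omega(nk)}$. A maximal family of pairwise distant frames therefore has $e^{\Omega(nk)}$ members.

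For (\ref{eq.kde}), take $K=m=1$. The first query is then a point of the stream, while in (\ref{eq.few}) no point is within distance $1$ of the query. Multiply all points by a large $\lambda$. The two kernel sums become at least $1$ and at most $2ke^{-\lambda^2}\le1/2$, and both arguments apply unchanged.
\end{proof}

\section{Conclusions}

A deterministic detector can run indefinitely, in any dimension and against faults of any size, while retaining the mass of every ball of a given radius and the Gaussian kernel density at every point. The numbers of vectors required are $\Theta(1/(\eta\mu^2))$ and $\Theta(1/\eta)$. The first is the product of the Misra--Gries bound and the perceptron's margin bound. The second shows that, in stored vectors, a Gaussian density costs no more than counting identical transactions.

Some questions remain. The number of scalars in Theorem \ref{t.ball} is polynomial in $K/\eta$ for a fixed margin, but it is exponential in $\mu^{-2}\log(2/\mu)$, and we do not know whether this is necessary. The upper bounds count real numbers and Theorem \ref{t.low}(b) counts bits, so the exact bit complexity is open. Finally, the constants have not been optimised, and the algorithms have not been tested on data.

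\end{document}
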